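# EFFICIENT ESTIMATION OF FUNCTIONALS OF ROUGH LOG-GAUSSIAN DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $\theta=\int\phi(f(x))dx$ from $n$ observations when the density $f$, on the $d$-dimensional torus, is the normalized exponential of a continuous Gaussian process, which may be arbitrarily rough. Suppose that the law of the process is known and has full support. Then, for every locally bounded Borel function $\phi$, $n$ times the smallest average mean squared error converges to the average information bound and never exceeds it. The limit is infinite unless $\phi$ has a locally absolutely continuous version. For twice continuously differentiable $\phi$ and any known Gaussian law, a corrected histogram estimator is efficient at almost every $f$. For infinitely differentiable $\phi$, one estimator that does not use the law is efficient at almost every path of every periodic Matérn process, however far its smoothness lies below the minimax threshold $d/4$.

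*Key words and phrases:* Density functionals, information bound, Gaussian measure, majorizing measures, extrapolation.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $f$ on $\mathbb T=\mathbb R^d/\mathbb Z^d$, that $\phi$ is a known function on $(0,\infty)$, and that the target is

$$\theta=\int\phi(f(x))\,dx. \tag{1.1}$$

The information bound for this problem is $\sigma^2(f)=\operatorname{var}_f\phi'(f(X_1))$. We call an estimator $T_n$ *efficient at $f$* if

$$\sqrt n\,(T_n-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\big(\phi'(f(X_i))-E_f\phi'(f(X_i))\big)+o_P(1).$$

The limit law is then $N(0,\sigma^2(f))$. Grübel (1994) obtained this limit on the real line by inserting a histogram into (1.1), with a Lipschitz condition on $f$ and a bound on $\phi''$. He left open how far his conditions are necessary, and he pointed to local irregularities of $\phi$ as an obstacle.

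In the worst case, conditions of both kinds are needed. For smooth $\phi$, efficient estimators exist if $f$ has smoothness $s>d/4$; see Laurent (1996), Giné and Nickl (2008) and Mukherjee et al. (2015). Below this threshold there is no uniform $\sqrt n$-rate (Bickel and Ritov (1988), Birgé and Massart (1995)). No estimator of $\int f^2$ has a polynomial rate at all bounded densities, although the information bound is finite (Ritov and Bickel (1990)). A corner in $\phi$ is worse still: in white noise, $\int|f|$ has no uniform $\sqrt n$-rate on any Hölder ball (Lepski et al. (1999)).

These lower bounds rest on specially constructed densities. We ask what happens at a typical density, where typical refers to a Gaussian law for the unnormalized $\log f$, as in Leonard (1978). The smoothness requirement on $f$ then disappears, and the only requirement on $\phi$ is a finite information bound.

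Theorem 2.1 makes this precise for the average risk under any known Gaussian law with full support in $C(\mathbb T)$, and it shows that the remaining condition on $\phi$ is necessary. Theorem 2.2 gives efficiency at almost every fixed $f$ if $\phi\in C^2$ and the law is known. Theorem 2.3 determines the order of the average risk for a discontinuous $\phi$, under a class of stationary laws with power spectrum. Theorem 2.4 removes the knowledge of the law, for $\phi\in C^\infty$ and stationary covariances with a regular power-type singularity. Its estimator is also efficient at every positive Hölder density with $s>d/4$.

The closest earlier results are Bayesian. Ritov et al. (2014) prove $\sqrt n$-consistency of the posterior on a set of prior probability one, provided that a uniformly $\sqrt n$-consistent estimator exists. Here no such estimator need exist. Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015) prove Bernstein–von Mises theorems at a given density, under conditions on contraction rates and bias. We need no such conditions, but we give up a small set of densities.

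Section 2 contains the theorems and their proofs. Section 3 comments on the assumptions.

## 2. Main results

We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_2$ for $L^2$-norms, and $c,C$ for positive constants whose values may change. For $w\in C(\mathbb T)$ let $f_w=e^w/\int e^w$, so that $e^{-2\|w\|}\le f_w\le e^{2\|w\|}$. Let $W$ be a Gaussian random element of $C(\mathbb T)$ with law $\Pi$. Given $W$, the observations are independent with density $f=f_W$.

The symbol $E$ refers to the joint distribution, and a subscript $f$ means that $f$ is held fixed. For a function $g$ on $\mathbb T$ put

$$P(g)=\int gf,\qquad \operatorname{var}_f(g)=\operatorname{var}_f g(X_1),\qquad Z_n(g)=n^{-1/2}\sum_{i=1}^n\big(g(X_i)-P(g)\big).$$

The derivative with respect to $w$ in the direction $g$ is $D_g$. Thus $D_gf=f\,(g-P(g))$.

We use the following facts from Bogachev (1998), Chapters 2 and 3. Let $\mathbb H$ be the Cameron–Martin space of $\Pi$, with orthonormal basis $(e_i)$. Then $W$ is almost surely the uniform limit of $W_k=EW+\sum_{i\le k}\xi_ie_i$, with independent standard normal $\xi_i$, and $\sup_k\|W_k\|$ has all exponential moments. The law $\Pi$ has full support if and only if $\mathbb H$ is dense in $C(\mathbb T)$.

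Put $\xi(g)=\sum\langle g,e_i\rangle_{\mathbb H}\xi_i$. For a dense set of $g\in\mathbb H$ this is a continuous affine function of $W$. If $g_1,\dots,g_k\in\mathbb H$ are linearly independent, then $W=W^\perp+\sum\zeta_jg_j$, where $\zeta$ is a nondegenerate normal vector, linear in the $\xi(g_j)$ and independent of $W^\perp$. Integration by parts in $\zeta$ gives

$$E\,D_gJ(W)=E[J(W)\xi(g)]\qquad(g\in\mathbb H,\ J\text{ bounded and Lipschitz}). \tag{2.1}$$

Let $R_n=\inf_TE(T-\theta)^2$, the infimum being over all estimators based on $n$ observations. If $\theta'$ is a copy of $\theta$ that is conditionally independent of $\theta$ given the data, then $R_n=\frac12E(\theta-\theta')^2$. When finite, $R_n$ is attained by the posterior mean $\hat\theta_n$. If $\phi$ agrees Lebesgue almost everywhere with a locally absolutely continuous function, let $\phi'$ be the derivative of that function and put $\Sigma(\phi)=E\sigma^2(f)$. Otherwise put $\Sigma(\phi)=\infty$.

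THEOREM 2.1. *Let $\Pi$ have full support and let $\phi$ be a locally bounded Borel function on $(0,\infty)$. Then*

$$nR_n\le\Sigma(\phi)\quad\text{for every }n,\qquad\text{and}\qquad\lim_{n\to\infty}nR_n=\Sigma(\phi)\in[0,\infty].$$

*If $\Sigma(\phi)<\infty$, then $\phi'$ is locally square integrable and*

$$E\big(\sqrt n(\hat\theta_n-\theta)-Z_n(\phi'(f))\big)^2\to0. \tag{2.2}$$

PROOF. *Step 1: a bound for posterior variances.* This step does not use full support. Call a bounded function $F$ on $C(\mathbb T)$ *regular* if $D_gF(w)=\operatorname{cov}_{f_w}(\psi_w,g)$ for all $w$ and $g$, where $w\mapsto\psi_w$ is a bounded continuous map into $L^\infty(\mathbb T)$. If $\phi'$ is continuous with compact support, then $\theta$ is regular, with $\psi=\phi'(f)$. For regular $F$ put

$$\Lambda(w)=\sup_{g\in\mathbb H}\big\{2D_gF(w)-n\operatorname{var}_{f_w}(g)-\|g\|_{\mathbb H}^2\big\}.$$

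We claim that

$$E\operatorname{var}(F\mid X_1,\dots,X_n)\le E\Lambda(W)\le n^{-1}E\operatorname{var}_f(\psi_W). \tag{2.3}$$

The second inequality follows from the Cauchy–Schwarz inequality. For the first, fix the data and replace $W$ by $W_k$. The posterior density of $(\xi_1,\dots,\xi_k)$ is proportional to $e^{-U}$, where

$$U=\tfrac12\sum_{i\le k}\xi_i^2-\sum_{j\le n}W_k(X_j)+n\log\int e^{W_k}.$$

The Hessian of $U$ is the quadratic form $\|g\|_{\mathbb H}^2+n\operatorname{var}_f(g)$ on the span of $e_1,\dots,e_k$.

By Theorem 4.1 of Brascamp and Lieb (1976), if $\nabla^2U$ is positive definite, the variance of a bounded $C^1$ function $F$ under such a density is at most the mean of $\langle(\nabla^2U)^{-1}\nabla F,\nabla F\rangle$. Since $\langle A^{-1}b,b\rangle=\sup_u(2\langle b,u\rangle-\langle Au,u\rangle)$, this integrand is at most $\Lambda(W_k)$. The supremum defining $\Lambda$ may be restricted to a fixed ball of $\mathbb H$, so $\Lambda$ is bounded and continuous. The likelihood is dominated by $\exp(2n\sup_k\|W_k\|)$. Letting $k\to\infty$ and averaging over the data gives (2.3).

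*Step 2: integration by parts.* A *simple field* is a finite sum $v(w,x)=\sum a_i(w)g_i(x)$ with $g_i\in\mathbb H$ and bounded Lipschitz coefficients $a_i$. By full support, simple fields are dense in the $L^2$-space of the law of $(W,X_1)$. Put

$$v^*=\sum_i\big(a_i\xi(g_i)-D_{g_i}a_i\big),\qquad\|v\|_*^2=E\operatorname{var}_f(v)=EZ_n(v)^2.$$

If $J$ is locally Lipschitz and the products $a_iJ$ are bounded and Lipschitz, (2.1) gives

$$E[Jv^*]=E\sum_ia_iD_{g_i}J. \tag{2.4}$$

For a bounded statistic $T$, the choice $J(w)=E_{f_w}T$ yields $E[Tv^*]=\sqrt n\,E[TZ_n(v)]$. Suppose that $\theta$ is bounded on the supports of the $a_i$. Since $E[\theta Z_n(v)]=0$,

$$E[\theta v^*]=E\big[(T-\theta)(\sqrt nZ_n(v)-v^*)\big]. \tag{2.5}$$

Truncating an arbitrary estimator at the bound for $\theta$, we obtain a form of the van Trees inequality (compare Gill and Levit (1995)):

$$|E[\theta v^*]|\le R_n^{1/2}\big(\sqrt n\,\|v\|_*+\|v^*\|_2\big). \tag{2.6}$$

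Next we use the density argument of the Malliavin calculus (Nualart (2006)). Fix $r>0$, let $B=\{\|w\|<r\}$, and let $\mathcal L$ be the space of Lipschitz functions that vanish outside $B$. Choose $g=(g_1,g_2)\in\mathbb H^2$, with both $\xi(g_j)$ continuous, within uniform distance $e^{-2r}/4$ of $g^0(x)=(\cos2\pi x_1,\sin2\pi x_1)$.

On $B$ we have $|P(g^0)|\le1-e^{-2r}$. Hence $\gamma(x)=g(x)-P(g)$ satisfies $|\gamma-g^0|\le1-e^{-2r}/2$. So $\gamma$ is bounded away from zero, and it winds once around the origin as $x_1$ runs through the circle.

For $a\in\mathcal L$ let $A_xa=(a_1g_1+a_2g_2)^*$, where $a_j=a\gamma_j(x)/(f(x)|\gamma(x)|^2)$. Since $D_{g_j}f(x)=f(x)\gamma_j(x)$, (2.4) gives, for $\varphi\in C^1(0,\infty)$,

$$E[a\,\varphi'(f(x))]=E[\varphi(f(x))A_xa],\qquad E|A_xa|\le C\Big(\|a\|_2+\sum_j\|D_{g_j}a\|_2\Big), \tag{2.7}$$

with $C$ independent of $x$. Take $a\ge0$ equal to one on a smaller ball, and let $\varphi$ be the primitive of a nonnegative continuous function with compact support. As $r$ is arbitrary, we see that the law of $f(x)$, with $W$ restricted to any ball, has a Lebesgue density bounded uniformly in $x$. In particular, changing $\phi$ or $\phi'$ on a Lebesgue null set almost surely changes neither $\theta$ nor $\sigma^2(f)$.

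*Step 3: the case $\Sigma(\phi)<\infty$.* We may take $\phi$ locally absolutely continuous. There are functions $\phi_k$ with $\phi_k'\in C_c^\infty(0,\infty)$ such that $\phi_k\to\phi$ locally uniformly and $\Sigma(\phi-\phi_k)\to0$. To see this, first truncate $\phi'$ at $\pm k$. The part removed is a 1-Lipschitz function of $\phi'$, so dominated convergence applies in the formula

$$\Sigma(\phi)=\tfrac12E\big(\phi'(f(X_1))-\phi'(f(X_2))\big)^2.$$

Then approximate the truncated derivative in $L^2$ with respect to the sum of $e^{-t}dt$ and the law of $f(X_1)$, and set $\phi_k(1)=\phi(1)$.

Now (2.3), and Fatou's lemma applied to $(\theta-\theta')^2$, give $nR_n\le\Sigma(\phi)$. The expression squared in (2.2) is therefore linear in $\phi$, with $L^2$-norm at most $2\Sigma(\phi)^{1/2}$. So it suffices to prove (2.2) when $\phi'\in C_c^\infty$.

Put $U_n=\sqrt n(\hat\theta_n-\theta)$ and $\psi=\phi'(f)$. We know that $EU_n^2\le\Sigma(\phi)=\|\psi\|_*^2$. By (2.4) and (2.5), $E[U_nZ_n(v)]\to E\operatorname{cov}_f(\psi,v)$ for every simple field $v$. By density the same holds for $v=\psi$. Expanding the square proves (2.2), and $nR_n\to\Sigma(\phi)$ follows.

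*Step 4: the converse.* Assume that $\kappa_0=\liminf nR_n<\infty$. We show that $\phi$ has a weak derivative in $L^2_{\rm loc}$ and that $\Sigma(\phi)\le\kappa_0$. This will finish the proof.

Let $\phi_\varepsilon$ be mollifications of $\phi$ on a neighbourhood of $[e^{-2r},e^{2r}]$. By Step 2,

$$\ell_x(a):=E[\phi(f(x))A_xa]=\lim_{\varepsilon\to0}E[a\,\phi_\varepsilon'(f(x))],\qquad a\in\mathcal L.$$

Apply (2.4) to $\int\phi_\varepsilon(f)$, let $\varepsilon\to0$, and use (2.6). For simple fields with coefficients in $\mathcal L$ this gives

$$\Big|\int\ell_x\big(f(x)(v(x)-P(v))\big)dx\Big|=|E[\theta v^*]|\le\kappa_0^{1/2}\|v\|_*. \tag{2.8}$$

The inequality between the outer terms extends to $v=\sum a_ik_i/f$, where $a_i\in\mathcal L$ and the $k_i$ are continuous with integral zero. Indeed, approximate $v$ by $\sum_lv(w,x_l)\pi_l(x)$, where the $\pi_l\in\mathbb H$ are uniformly close to a fine partition of unity. The approximations and their derivatives $D_{g_j}$ converge boundedly and almost surely, which suffices by (2.7). Such a field has $P(v)=0$, and therefore

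$$\Big|\sum_i\int k_i(x)\ell_x(a_i)dx\Big|^2\le\kappa_0e^{2r}E\int\Big(\sum_ia_ik_i(x)\Big)^2dx.$$

By the Riesz representation theorem there is $\Psi\in L^2(\Pi\otimes dx)$ such that, for each $a\in\mathcal L$, the difference $\ell_x(a)-E[a\Psi(W,x)]$ is almost everywhere constant in $x$. The space $\mathcal L$ is separable for the norm in (2.7). Hence there is a set $S\subset\mathbb T$ of full measure such that

$$|\ell_x(a)-\ell_y(a)|\le C_{xy}\|a\|_2\qquad(x,y\in S,\ a\in\mathcal L). \tag{2.9}$$

Fix $t>0$, and take $r$ so large that for every $x$ some $w_1\in B$ has $f_{w_1}(x)=t$. Pick $x\in S$ and such a $w_1$. Because $\gamma$ winds around the origin, there is $y\in S$ for which $\gamma(x)$ and $\gamma(y)$ are linearly independent at $w_1$.

Write $w=w^\perp+\zeta_1g_1+\zeta_2g_2$; these coordinates are continuous and affine in $w$. The Jacobian $\Delta$ of $\zeta\mapsto(f(x),f(y))$ is nonzero at $w_1$. By the inverse function theorem, $w\mapsto(w^\perp,f(x),f(y))$ is a bi-Lipschitz diffeomorphism from a small neighbourhood $O\subset B$ of $w_1$ onto a product $O^\perp\times I\times I_0$, with $t\in I$.

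Fix a Lipschitz function $\chi\ge0$, not identically zero, supported well inside $O^\perp$. Fix also $b_0\in C_c^\infty(I_0)$ with integral one. Let $p$ be the density of $\zeta$. For $b\in C_c^\infty(I)$ define

$$a=\chi(w^\perp)\,b(f(x))\,b_0(f(y))\,|\Delta|/p(\zeta)\quad\text{on }O,\qquad a=0\quad\text{elsewhere}.$$

Then $a\in\mathcal L$. A change of variables gives $\|a\|_2\le C\|b\|_2$ and

$$\ell_x(a)-\ell_y(a)=E\chi(W^\perp)\Big(-\int\phi b'+\int b\int\phi b_0'\Big).$$

Here $E\chi(W^\perp)>0$ by full support. Thus (2.9) implies $|\int\phi b'|\le C\|b\|_2$. As $t$ was arbitrary, $\phi$ has a weak derivative $\phi'\in L^2_{\rm loc}(0,\infty)$.

The density bound of Step 2 now shows that $1_B(W)\phi'(f(X_1))$ is square integrable and that $\ell_x(a)=E[a\phi'(f(x))]$. So (2.8) reads $|E\operatorname{cov}_f(\phi'(f),v)|\le\kappa_0^{1/2}\|v\|_*$. Letting $v$ tend to $1_B\phi'(f)$ gives $E[1_B\sigma^2(f)]\le\kappa_0$. Finally let $r\to\infty$. □

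The bound $\Sigma(\phi)$ is finite for every $\Pi$ if $\phi$ is locally Lipschitz and $|\phi'(t)|$ is at most a constant times a power of $t+1/t$. This covers entropy, all powers, and $\int|f-1|$. It is infinite for every $\Pi$ of full support if $\phi$ has a jump, is a Cantor function, or equals $|t-1|^{1/2}$.

In (2.2) the small set of unfavourable densities may move with $n$. The next theorem has a fixed exceptional set. The summability that this requires comes from the boundedness of the paths alone.

THEOREM 2.2. *Let $\Pi$ be any Gaussian law on $C(\mathbb T)$ and let $\phi\in C^2(0,\infty)$. There are estimators $T_n$, depending on $\Pi$ and $\phi$, that are efficient at $f_w$ for $\Pi$-almost every $w$.*

PROOF. Let $\rho(x,y)$ be the standard deviation of $W(x)-W(y)$. The majorizing measure theorem (Talagrand (2014), Theorem 2.4.1) provides, for any Gaussian process with bounded paths, sets $S_k\subset\mathbb T$ of at most $2^{2^k}$ points such that

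$$\sup_x\sum_k2^{k/2}\rho(x,S_k)<\infty.$$

Partition $\mathbb T$ according to the $\rho$-nearest point of $S_k$, breaking ties by a fixed order. Refine this partition so that $EW$ varies by at most $2^{-k}$ on each cell. The resulting Borel partition has $N_k\le C2^k2^{2^k}$ cells, and we discard those of measure zero.

There is a Gaussian process $\tilde W$, constant on cells, with $\|\tilde W\|\le\|W\|+C$ and $E(W(x)-\tilde W(x))^4\le C(\rho(x,S_k)+2^{-k})^4$. Let $f_k$ be the cellwise average of $f$. In $L^2(dx)$ it is at least as close to $f$ as $e^{\tilde W}/\int e^W$ is. By the Cauchy–Schwarz inequality,

$$\eta_k:=E\Big[\|f\|\int(f-f_k)^2\Big]\le C\int\rho(x,S_k)^2dx+C4^{-k},\qquad\text{so}\qquad\sum_k2^k\eta_k<\infty.$$

For $j\ge8$ let $k=k(j)$ be the largest integer with $2^k\le j/8$. Each $k$ occurs for $8\cdot2^k$ values of $j$, so $\sum_j\eta_{k(j)}<\infty$. Choose $\phi_j\in C_c^2(0,\infty)$, extended by zero, equal to $\phi$ on intervals that increase to $(0,\infty)$. Let the intervals grow so slowly that $\|\phi_j''\|=O(2^{j/8})$ and $\sum_j\|\phi_j''\|^2\eta_{k(j)}<\infty$.

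The discretization error $F_j=\int\phi_j(f)-\int\phi_j(f_k)$ is regular, with $\psi_j=\phi_j'(f)-\phi_j'(f_k)$. Let $\hat F_j$ be its posterior mean given the first $2^j$ observations. For $2^j\le n<2^{j+1}$ let $\hat f_n$ be the histogram on the $k(j)$-th partition, and put

$$T_n=\int\phi_j(\hat f_n)+\hat F_j.$$

By (2.3),

$$\sum_j2^jE(\hat F_j-F_j)^2\le\sum_jE\operatorname{var}_f(\psi_j)\le\sum_j\|\phi_j''\|^2\eta_{k(j)}<\infty.$$

Hence, for almost every $f$, both $2^jE_f(\hat F_j-F_j)^2$ and $\operatorname{var}_f(\psi_j)$ tend to zero.

Fix such an $f$. For large $j$ we have $\phi_j=\phi$ near the range of $f$, and Taylor's formula gives

$$\sqrt n(T_n-\theta)=Z_n(\phi'(f))-Z_n(\psi_j)+\sqrt n(\hat F_j-F_j)+O\Big(\sqrt n\,\|\phi_j''\|\int(\hat f_n-f_k)^2\Big).$$

The cell counts are binomial, so $E_f\int(\hat f_n-f_k)^2\le\|f\|N_k/n$. Since $\|\phi_j''\|N_k=O(j2^{j/4})$, the last three terms are $o_P(1)$. □

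Theorem 2.1 excludes the parametric rate when $\phi$ jumps. We now find the true rate for the volume of a level set. The result reflects the principle that rough paths have regular occupation densities (Geman and Horowitz (1980)). Altmeyer (2021) studies the related problem for processes observed at discrete times without noise.

THEOREM 2.3. *Let $W$ be centred and stationary, and let its covariance have Fourier coefficients $\tau_l\asymp(1+|l|)^{-d-2s}$, $l\in\mathbb Z^d$. Assume that $0<s<1$, or that $s>1$ and $d\ge2$. Put $\kappa=\min(s,1)$. If $\phi=1_{(t,\infty)}$ with $t>0$, then*

$$R_n\asymp n^{-1+\kappa/(2s+d)}\qquad(n\to\infty).$$

PROOF. Here $\|g\|_{\mathbb H}^2=\sum|\hat g(l)|^2/\tau_l$, $\rho(x,y)\asymp|x-y|^\kappa$ and $\kappa<d$. Let $V=\log(f/t)$ and $Y_{xy}=(W(y)-W(x))/\rho(x,y)$. We first show that, for $q\ge0$ and Borel functions $b,b_1\ge0$, uniformly in $x\ne y$,

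$$E\big[e^{q\|W\|}b(V(x))\,b_1(Y_{xy})\big]\le C_q\int b\int b_1(z)e^{-z^2/4}dz. \tag{2.10}$$

Choose a smooth $g$ with $0\le g\le1$, $g(x)=g(y)=1$ and $\int g\le1/2$, such that $\|g\|_{\mathbb H}\asymp1$ uniformly in $x,y$. Write $W=W^\perp+\zeta g$. Then $Y_{xy}$ depends on $W^\perp$ only, and

$$\tfrac12e^{-2\|W\|}\le\partial V(x)/\partial\zeta=P(1-g)\le1.$$

Changing variables from $\zeta$ to $V(x)$ gives $E[e^{q\|W\|}b(V(x))\mid W^\perp]\le Ce^{(q+2)\|W^\perp\|}\int b$. Gaussian regression of $W^\perp$ on $Y_{xy}$ gives $E[e^{(q+2)\|W^\perp\|}\mid Y_{xy}]\le Ce^{C|Y_{xy}|}$. This proves (2.10).

Moreover, $V(x)$ is concave and strictly increasing in $\zeta$, and it exceeds 1 with positive probability. So, for a set of $W^\perp$ of positive probability, it crosses $[-1,1]$ while $\zeta$ stays in a fixed bounded interval. Its density is therefore bounded below on $[-1,1]$. By stationarity that density does not depend on $x$.

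Let $\Phi_\varepsilon$ be a smooth distribution function whose density is supported in $[-\varepsilon,\varepsilon]$ and bounded by $1/\varepsilon$. Put $\theta_\varepsilon=\int\Phi_\varepsilon(V)$ and $\mu=\Phi_\varepsilon'(V)$. Then $\theta_\varepsilon$ is regular, $\theta_\varepsilon\to\theta$ almost surely, and $D_g\theta_\varepsilon=\int\mu\,(g-P(g))$. Let $F_N$ be the product Fejér kernel of order $N$. It is a probability density bounded by $N^d$, and it gives mass at least $c$ to $\{|x|\le1/N\}$.

For the upper bound, (2.10) gives $E[e^{2\|W\|}\mu(x)\mu(y)]\le C|x-y|^{-\kappa}$. Integrating against $F_{2N}(x-y)$, we get

$$E\Big[e^{2\|W\|}\sum_{|l|\le N}|\hat\mu(l)|^2\Big]\le CN^\kappa\qquad\text{for all }N\ge1.$$

Split $\mu$ at frequency $N$ and apply the Cauchy–Schwarz inequality to each part. The function $\Lambda$ belonging to $\theta_\varepsilon$ then satisfies

$$\Lambda(W)\le n^{-1}e^{2\|W\|}\sum_{|l|\le N}|\hat\mu(l)|^2+\sum_{|l|>N}\tau_l|\hat\mu(l)|^2.$$

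Summation over dyadic shells gives $E\Lambda(W)\le CN^\kappa(n^{-1}+N^{-d-2s})$. From now on let $N=\lceil n^{1/(2s+d)}\rceil$. By (2.3) and Fatou's lemma, $R_n\le CN^\kappa/n$.

For the lower bound, take a smooth $b$ with $1_{[-1,1]}\le b\le1_{[-2,2]}$. Put $\delta=AN^{-\kappa}$, with a large constant $A$, and let $v=F_N*b(V/\delta)$. This is a simple field. For $|x-y|\le1/N$ and small $\varepsilon$, (2.10) and the lower bound on the density give

$$E[\mu(x)b(V(y)/\delta)]\ge E\mu(x)-E[\mu(x)1\{|Y_{xy}|>cA\}]\ge c.$$

Thus $E\int\mu v\ge c$. Also, by (2.10), $E[P(v)\int\mu]\le C\delta\iint|x-y|^{-\kappa}dx\,dy\le C\delta$. Using (2.4) and letting $\varepsilon\to0$, we obtain $E[\theta v^*]\ge c$ for large $n$.

Again by (2.10), $\|v\|_*^2\le C\delta$ and $E\|v\|_{\mathbb H}^2\le CN^{d+2s}\delta$. Two applications of (2.1) give

$$E(v^*)^2=E\|v\|_{\mathbb H}^2+E\operatorname{tr}(J^2),$$

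where $J$ acts on trigonometric polynomials of degree less than $N$ in each variable by

$$Jg=D_gv=\delta^{-1}F_N*\big(b'(V/\delta)(g-P(g))\big).$$

The trace does not depend on the basis. It is thus at most the squared Hilbert–Schmidt norm of $J$ in $L^2(dx)$, which is at most $Ce^{4\|W\|}N^d\delta^{-2}\int b'(V/\delta)^2$. The expectation of this is at most $CN^d/\delta\le Cn\delta$. Now (2.6) gives $c\le CR_nn\delta$, that is, $R_n\ge cN^\kappa/n$. □

For $s<1$ the rate improves as the density becomes rougher, and the exponent tends to $-1$ as $s\to0$. It also improves with the dimension.

The estimators so far use $\Pi$. Our last estimator does not. It extrapolates kernel plug-in estimators in the bandwidth. Sricharan et al. (2013) and Berrett et al. (2019) use weighted combinations to cancel bias terms with known exponents. Here the exponents are unknown, and we eliminate them in the manner of Shanks (1955).

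Let $Q=[-\frac12,\frac12]^d$ and $\tilde f_{nh}(x)=(nh^d)^{-1}\#\{i:X_i\in x+hQ\}$. For an integer $M\ge2$ put $L=M^2$, and fix $\phi_M\in C_c^\infty(\mathbb R)$ equal to $\phi$ on $[1/M,M]$. Let $h_0$ be the smallest integer power of 2 with $nh_0^d\ge n^{1/M}$, and set

$$h_j=2^jh_0,\qquad y_j=\int\phi_M(\tilde f_{nh_j}(x))\,dx,\qquad0\le j\le2L.$$

We take $n$ so large that $h_{2L}\le1/2$. With $(\nabla y)_j=y_{j+1}-y_j$, define the filters

$$H_a=\prod_{i=1}^L(1+a_i\nabla),\qquad a\in[-M,M]^L.$$

Let $\hat a$ be a measurable minimizer of $\max_{0\le j\le L}|(H_ay)_j-(H_ay)_0|$. The estimator is $\bar\theta_{nM}=(H_{\hat a}y)_0$. In words, we use the filter that makes the estimate least sensitive to the bandwidth.

We consider centred stationary $W$ whose covariance function $K$ satisfies two conditions, for some $\epsilon\in(0,1)$. First, $K$ is $C^{d+1}$ away from 0, and its partial derivatives of order $k$ satisfy

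$$|\partial^kK(x)|\le C|x|^{\epsilon-k},\qquad1\le k\le d+1. \tag{2.11}$$

Secondly, as $h\to0$ and uniformly in $u\in[-1,1]^d$,

$$K(hu)=K(0)+\sum_iK_i(u)h^{\beta_i}(\log h)^{k_i}+O(h^{d/2+\epsilon}). \tag{2.12}$$

The sum is finite, with $\beta_i>0$, integers $k_i\ge0$ and bounded measurable $K_i$. The series expansions of the Bessel functions show that periodized Matérn covariances satisfy both conditions, whatever their smoothness, scale and linear anisotropy. So do their finite sums and products, and so does $K=0$.

THEOREM 2.4. *Let $\phi\in C^\infty(0,\infty)$. There is a sequence $M_n$, depending only on $\phi$ and $d$, with the following property. Let $m$ be a Hölder function of order $s>d/4$ on $\mathbb T$, and let $W$ be centred, stationary and satisfy (2.11) and (2.12). Then for almost every path of $W$, and every density of the form $f=G(m+W)$ with $G:\mathbb R\to(0,\infty)$ infinitely differentiable,*

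$$E_f\big(\sqrt n(\bar\theta_{nM_n}-\theta)-Z_n(\phi'(f))\big)^2\to0.$$

PROOF. *Step 1: stability of the filter.* Suppose that $y_j=t+p_j+e_j$, where $|e_j|\le\eta$ and $H_ap=0$ for some admissible $a$. The filters commute, preserve constants, and have norm at most $A=(1+2M)^L$ for the maximum norm.

Hence $H_ay$ is within $A\eta$ of $t$. By minimality, $H_{\hat a}y$ is within $2A\eta$ of $\bar\theta_{nM}$. The number $(H_aH_{\hat a}y)_0$ is therefore within $A^2\eta$ of $t$ and within $2A^2\eta$ of $\bar\theta_{nM}$. Thus

$$|\bar\theta_{nM}-t|\le3A^2\eta. \tag{2.13}$$

*Step 2: a pathwise expansion.* Let $f_h(x)=\int_Qf(x+hu)du$. We claim that there are a finite set $\mathcal B\subset(0,d/2]\times\{0,1,\dots\}$, a number $\tau>d/2$ and an integer $p$ for which the following holds almost surely. For every $G$ and every $\varphi\in C_c^\infty(\mathbb R)$ there are coefficients $a_{\beta k}$ such that, for $h=\frac12,\frac14,\dots$,

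$$\Big|\int\varphi(f_h)-\int\varphi(f)-\sum_{(\beta,k)\in\mathcal B}a_{\beta k}h^\beta(\log h)^k\Big|\le C_f\|\varphi\|_{C^p}h^\tau. \tag{2.14}$$

By (2.11) and Kolmogorov's criterion, $Y=m+W$ is almost surely Hölder of some fixed order $\alpha\in(0,1)$. Choose an integer $q>d/\alpha$. Expand $f(x+hu)$ to order $q$ in $e^{Y(x+hu)-Y(x)}-1$, and expand $\varphi$ to order $q$ at $f(x)$. Up to an error $O(\|\varphi\|_{C^{q+1}}h^d)$, this writes $\varphi(f_h(x))$ as a finite sum of terms

$$b(Y(x))\int_{Q^q}\exp\Big(\sum_{i=1}^qz_i\big(Y(x+hu_i)-Y(x)\big)\Big)du,\qquad z_i\in\{0,\dots,q\}.$$

After a smooth cut-off outside the range of $Y$, we have $b(y)=\int\hat b(\lambda)e^{\mathrm i\lambda y}d\lambda$, where $|\hat b(\lambda)|\le C\|\varphi\|_{C^p}(1+|\lambda|)^{q-p}$ for any fixed $p>q$. So we must expand $\int_{Q^q}\Gamma_\lambda(hu)du$, where

$$\Gamma_\lambda(u)=\int\exp\Big(\sum_{i=0}^qz_iY(x+u_i)\Big)dx,\qquad u_0=0,\quad z_0=\mathrm i\lambda-\sum_{i\ge1}z_i.$$

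Below, $C_\lambda$ denotes a nonrandom bound of polynomial growth in $\lambda$. As in the formation of a Wick product, we factor

$$\Gamma_\lambda=\Theta\Psi,\qquad\Theta(u)=\exp\sum_{i<j}z_iz_jK(u_i-u_j).$$

The real part of this exponent is bounded uniformly in $\lambda$. By (2.12) and Taylor's formula, $\Theta(hu)-\Theta(0)$ is a finite combination of terms $h^\beta(\log h)^k$ with $\beta>0$. The coefficients are at most $C_\lambda$ and the error is at most $C_\lambda h^{d/2+\epsilon}$.

We show that the random factor $\Psi$ has smoothness greater than $d/2$. The Gaussian moment generating function gives

$$E\Psi(u)\overline{\Psi(u')}=c_0\iint\prod_i\mu_i(x+u_i)\prod_j\overline{\mu_j(y+u_j')}\prod_{i,j}k_{ij}(x-y+u_i-u_j')\,dx\,dy. \tag{2.15}$$

Here $c_0$ does not depend on $\lambda$, $\mu_i=e^{z_im}$, $k_{00}=e^{|z_0|^2(K-K(0))}$, and $k_{ij}=e^{z_i\bar z_jK}$ otherwise. All these functions are bounded uniformly in $\lambda$.

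Let $S_N$ be the Fourier multiplier $\chi(l/N)$, where $\chi$ is smooth, even, equal to 1 on the ball of radius $1/2$ and zero outside the unit ball. These operators are uniformly bounded on $L^1$ and $L^\infty$, and

$$\|\mu_i-S_N\mu_i\|\le C_\lambda N^{-s},\qquad\int|k_{ij}-S_Nk_{ij}|\le C_\lambda N^{-d-\epsilon}.$$

The first bound is Jackson's inequality. For the second, split $k_{ij}-k_{ij}(0)$ smoothly at distance of order $1/N$ from the origin. By (2.11) the inner part has $L^1$-norm at most $C_\lambda N^{-d-\epsilon}$. The derivatives of order $d+1$ of the outer part have $L^1$-norm at most $C_\lambda N^{1-\epsilon}$, so Jackson's inequality applies to it.

To compute $E|(\Psi-S_N\Psi)(u)|^2$, apply $1-S_N$ to (2.15) in both $u$ and $u'$. Let $\eta>0$ be small, depending only on $q$. Replacing each $k_{ij}$ by $S_{\eta^2N}k_{ij}$ costs at most $C_\lambda N^{-d-\epsilon}$. Split each $\mu_i$ into a low part $S_{\eta^2N}\mu_i$, a high part $\mu_i-S_{\eta N}\mu_i$ and the remaining middle part, and multiply out.

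A term in which no $\mu_i$ contributes its high part has $u$-frequencies below $N/2$, and $1-S_N$ annihilates it. A term with one high part and all other $\mu_i$ low has zero integral in $x$. So each surviving term contains at least two parts of the $\mu_i$ that are not low, and likewise two of the $\bar\mu_j$. It is at most $C_\lambda N^{-4s}$. Consequently

$$\sup_u\|(\Psi-S_N\Psi)(u)\|_2\le C_\lambda N^{-t},\qquad t=\min\{2s,(d+\epsilon)/2\}>d/2.$$

The number $t$ is not an integer. Bernstein's inequality, applied to the dyadic pieces of $\Psi$, shows that $\Psi$ is a $C^t$ function with values in $L^2(\Pi)$, of norm at most $C_\lambda$.

Multiply the Taylor expansion of $\Psi$ at 0 by the expansion of $\Theta$, integrate over $u$, and move the terms with $\beta>d/2$ into the remainder. The result is

$$\int_{Q^q}\Gamma_\lambda(hu)du=\Gamma_\lambda(0)+\sum_{\mathcal B}a_{\beta k}(\lambda)h^\beta(\log h)^k+r_\lambda(h),$$

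with $\|a_{\beta k}(\lambda)\|_2\le C_\lambda$ and $\|r_\lambda(h)\|_2\le C_\lambda h^{t'}$. The set $\mathcal B$ and the number $t'>d/2$ do not depend on $\lambda$. For $d/2<\tau<t'$ and large $p$, the variable

$$\int(1+|\lambda|)^{q-p}\Big(\sum_{\mathcal B}|a_{\beta k}(\lambda)|+\sum_{h\text{ dyadic}}h^{-\tau}|r_\lambda(h)|\Big)d\lambda$$

has finite mean. So it is almost surely finite for each of the finitely many choices of the $z_i$. This event does not involve $G$ or $\varphi$. On it, integration against $\hat b$ gives (2.14), the constant term being identified by letting $h\to0$.

*Step 3: the sampling error.* Fix a path in this event and a corresponding $f$. Let $h=h_j$ and $\nu=nh^d\ge n^{1/M}$. We take $M\ge M_0(f)$, so large that the range of $f$ lies in $(1/M,M)$ and that $M$ exceeds $p$, $C_f$ and the Hölder constant of $f$. All constants below then depend only on $M$, $\phi$ and $d$.

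The variable $\nu\tilde f_{nh}(x)$ is binomial, so for $k\ge2$ the $k$-th cumulant of $\tilde f_{nh}(x)$ is $\nu^{1-k}f_h(x)+O(1/n)$. Its central moment of order $2M$ is $O(1/n)$. Taylor's formula therefore gives

$$E_fy_j=\sum_{r=0}^{M-1}\nu^{-r}\int\varphi_r(f_h)+O(1/n), \tag{2.16}$$

where $\varphi_0=\phi_M$ and the $\varphi_r\in C_c^\infty(\mathbb R)$ are determined by $\phi_M$.

Let $T=y_j-n^{-1}\sum_i\phi'(f(X_i))$, and let $T^{(1)}$ be the same statistic with the contribution of $X_1$ deleted. By the mean value theorem, $n(T-T^{(1)})$ is the average over $x\in X_1-hQ$ of $\phi_M'(\zeta_x)-\phi_M'(f(X_1))$. Here $\zeta_x$ is within $1/\nu$ of the kernel estimate at $x$ without $X_1$. The inequality of Efron and Stein (1981) gives

$$\operatorname{var}_fT\le nE_f(T-T^{(1)})^2\le Cn^{-1}(\nu^{-1}+h^{2\alpha}).$$

Apply (2.14) to each term in (2.16), and note that $h^d\le Cn^{-1+1/M}$. After enlarging $M_0(f)$ we obtain

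$$y_j=\theta+n^{-1/2}Z_n(\phi'(f))+p_j+e_j,\qquad E_fe_j^2\le Cn^{-1-1/M}.$$

The sequence $(p_j)$ is a linear combination of the sequences $h_j^{\beta-rd}(\log h_j)^k$, where $(\beta,k)\in\mathcal B\cup\{(0,0)\}$, $0\le r<M$ and $(\beta,r)\ne(0,0)$.

Since $\beta\le d/2$, the exponents $\beta-rd$ are bounded away from zero, uniformly in $M$. Each of these sequences is annihilated by $k+1$ factors $1+(1-2^{\beta-rd})^{-1}\nabla$. For large $M$ these factors are admissible, and at most $M^2$ of them are needed in total. So (2.13) gives, for all $M\ge M_0(f)$,

$$E_f\big(\sqrt n(\bar\theta_{nM}-\theta)-Z_n(\phi'(f))\big)^2\le C(M,\phi,d)\,n^{-1/M}.$$

Let $M_n\to\infty$ so slowly that the right side tends to zero and $h_{2L}\le1/2$ for large $n$. This choice does not depend on $f$. □

## 3. Discussion

The minimax lower bounds mix two laws that differ in the amount of fine oscillation, on scales that the sample cannot resolve. Such a mixture is not log-concave, and (2.3) does not apply to it. Our results suggest that the threshold $d/4$ measures uncertainty about the amount of roughness, more than roughness itself. Under one Gaussian law that amount is predictable to the required accuracy. Under (2.11) and (2.12) it can be read off from coarser scales.

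In view of those lower bounds, the convergence in Theorems 2.2 and 2.4 cannot in general be uniform over Hölder balls of order below $d/4$. On the other hand, the two theorems concern null sets only. Theorem 2.2 thus extends to every law that is absolutely continuous with respect to $\Pi$, and Theorem 2.4 to arbitrary mixtures of the laws that it covers.

Three questions remain open. The converse in Theorem 2.1 refers to mean squared error, and we have not shown that an $O_P(n^{-1/2})$ error already forces $\phi$ to have an absolutely continuous version. We do not know whether Theorem 2.2 holds under the sole condition $\Sigma(\phi)<\infty$. Finally, the constant in (2.13) grows quickly with $M$, so the behaviour of the extrapolated estimator in moderate samples needs separate study.

## References

Altmeyer, R. (2021). Approximation of occupation time functionals, *Bernoulli*, **27**, 2714–2739.

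Berrett, T. B., Samworth, R. J. and Yuan, M. (2019). Efficient multivariate entropy estimation via $k$-nearest neighbour distances, *Ann. Statist.*, **47**, 288–318.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā Ser. A*, **50**, 381–393.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density, *Ann. Statist.*, **23**, 11–29.

Bogachev, V. I. (1998). *Gaussian Measures*, American Mathematical Society, Providence.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.*, **22**, 366–389.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models, *Ann. Statist.*, **43**, 2353–2383.

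Efron, B. and Stein, C. (1981). The jackknife estimate of variance, *Ann. Statist.*, **9**, 586–596.

Geman, D. and Horowitz, J. (1980). Occupation densities, *Ann. Probab.*, **8**, 1–67.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, **1**, 59–79.

Giné, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density, *Bernoulli*, **14**, 47–61.

Grübel, R. (1994). Estimation of density functionals, *Ann. Inst. Statist. Math.*, **46**, 67–75.

Laurent, B. (1996). Efficient estimation of integral functionals of a density, *Ann. Statist.*, **24**, 659–681.

Leonard, T. (1978). Density estimation, stochastic processes and prior information, *J. Roy. Statist. Soc. Ser. B*, **40**, 113–146.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields*, **113**, 221–253.

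Mukherjee, R., Tchetgen Tchetgen, E. and Robins, J. (2015). Lepski's method and adaptive estimation of nonlinear integral functionals of density, arXiv:1508.00249.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, Berlin.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models, *Ann. Statist.*, **18**, 925–938.

Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA?, *Statist. Sci.*, **29**, 619–639.

Rivoirard, V. and Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density, *Ann. Statist.*, **40**, 1489–1523.

Shanks, D. (1955). Non-linear transformations of divergent and slowly convergent sequences, *J. Math. and Phys.*, **34**, 1–42.

Sricharan, K., Wei, D. and Hero, A. O. (2013). Ensemble estimators for multivariate entropy estimation, *IEEE Trans. Inform. Theory*, **59**, 4374–4388.

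Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*, Springer, Heidelberg.
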